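# Communication With Unreliable Entanglement Assistance Beyond Entanglement-Breaking Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When entanglement assistance may fail to arrive, a sender trades a guaranteed rate against an excess rate. A single-letter formula for this tradeoff is known for entanglement-breaking channels. We prove it for a strictly larger class of finite-dimensional channels: those for which, on every input, some measurement retains at least as much information about a reference system as the channel does. The class contains the $d$-dimensional depolarizing channel with noiseless fraction up to order $1/\sqrt d$, whereas entanglement breaking stops at $1/(d+1)$. We also prove the formula for generalized dephasing channels, and for a specified range of supporting lines for all Hadamard channels. Finally, we show that for every finite-dimensional channel the capacity region is unchanged as long as the two decoding error probabilities sum to less than one. This threshold cannot be raised in general.

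## I. Introduction

Shared entanglement can raise the rate of classical communication over a noisy channel [1], but an attempt to distribute it may fail without the sender knowing. Pereg, Deppe, and Boche [2] modeled this situation by a code with two decoders. Bob always recovers a message of *guaranteed* rate $R$. If his share of the entanglement arrives, he also recovers a message of *excess* rate $R'$.

The capacity region of this model is given in [2] by a regularized formula, which optimizes over arbitrarily many channel uses. The regularization cannot be dropped for all channels, since one end of the region is the unassisted capacity and the Holevo information is not additive [4].

Pereg [3] removed the regularization for entanglement-breaking channels, extending Shor's result on their unassisted capacity [5]. Later work has addressed secrecy [6] and channel simulation [7] with unreliable resources. The Holevo information is now known to be additive for many other channels, including depolarizing channels [8] and all channels with a qubit output [9]. Those results determine only an endpoint of the region. To our knowledge, apart from individual examples such as the noiseless qubit channel [2], the result of [3] is still the most general single-letter characterization. It concerns vanishing error only.

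In this work, we weaken the hypothesis of that theorem and strengthen its conclusion. All channels are finite dimensional.

The converse in [3] simulates the channel from the outcome of a measurement. We show that one inequality between mutual informations suffices, and that the measurement may depend on the input. We call the resulting channels *measurement dominated*. Their capacity region is single-letter, and it is additive with that of any other channel. We give a dimension-free sufficient condition for domination. For the qubit depolarizing channel, the solved range grows from $\varepsilon\ge 2/3$ to $\varepsilon\geq(7-\sqrt{13})/6\approx0.566$. For mixtures of $k$ Haar-random unitaries in large dimension $d$, the formula holds with high probability once $k$ is a large enough multiple of $d$, although these channels are almost surely not entanglement breaking for $k\le(d-1)^2$. When the complementary channel is dominated instead, we obtain part of the boundary, and all of it for generalized dephasing channels.

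We then determine the region for every channel at all error levels below one. In particular, outside the capacity region the two error probabilities sum to at least $1-2^{-cn}$ for large blocklength $n$.

Several of our tools are due to others. Domination compares the channel with the classical correlation of Henderson and Vedral [10]. It is related to the less-noisy orders of [11] and to an additivity criterion for the Holevo information in [12, Prop. 2.1]. Comparing relative entropies by lifting observables with controlled variance is the method of Zhu and Wang [13], and the integral formulas we use are standard [14, 15]. Our treatment of Hadamard channels is modeled on [16]. The strong converse uses the polynomial approximation of Beigi and Tomamichel [17], which builds on [18]; the added step is to treat two incompatible decoders together. A threshold on a sum of two errors also occurs in classical two-hop hypothesis testing [19].

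### Illustration

Let Alice hold one bit of each message and use a noiseless qubit channel. She tosses a coin. On heads she sends the guaranteed bit directly, and on tails she sends both bits by superdense coding. Applying one toss to a whole block, she operates at $(R,R')=(1,1)$, and each decoder succeeds at least half of the time. Yet the capacity region is $2R+R'\le2$ [2]. A strong converse in the usual form is therefore false. The correct statement concerns the sum of the two errors.

## II. Coding with Unreliable Assistance

### A. Notation, Information Measures, and Quantum Channels

We write $H$, $I$, and $D$ for von Neumann entropy, mutual information, and relative entropy, in bits. A channel $\mathcal N_{A\to B}$ has input dimension $d$, adjoint $\mathcal N^\dagger$, Stinespring isometry $V:A\to BE$, and complementary channel $\mathcal N^c_{A\to E}$. Identity maps are often omitted. Its unassisted and entanglement-assisted capacities are $C(\mathcal N)$ and $C_{\rm EA}(\mathcal N)$, and its Holevo information is $\chi(\mathcal N)$.

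A channel is entanglement breaking if and only if it is a measurement followed by a state preparation, or equivalently has rank-one Kraus operators [20]. It is a *Hadamard* channel if its complement is entanglement breaking.

For an operator $L$ on $AQ$, we put
$$L_0=\tfrac1d\operatorname{Tr}_AL,\qquad L_\perp=L-\mathbb 1\otimes L_0,$$
where $Q$ may be trivial. We write $\|L\|_\omega^2=\operatorname{Tr}(\omega L^\dagger L)$, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

**Definition 1.** The channel $\mathcal N$ is *measurement dominated* if for every finite-dimensional state $\rho_{AQ}$ there is a POVM on $A$, with outcome $Y$, such that
$$I(B;Q)\le I(Y;Q).\tag{1}$$

By data processing, entanglement-breaking channels are dominated, and domination is preserved under composition with any channel on either side. The class is convex, because $I(B;Q)$ is convex in the channel.

### B. Coding and Channel Capacity

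**Definition 2** [2]. A $(2^{nR},2^{nR'},n)$ code consists of message sets of sizes at least $2^{nR}$ and $2^{nR'}$, a shared state $\Psi_{T_AT_B}$, encoding channels $\mathcal F^{m,m'}_{T_A\to A^n}$, a POVM $\{D_{m,m'}\}$ on $B^nT_B$, and a POVM $\{D^*_m\}$ on $B^n$.

Let $P_e$ and $P_e^*$ be the error probabilities of these two decoders, averaged over the messages. For $\delta,\delta^*\in[0,1)$, let $\mathcal C^{\delta,\delta^*}_{\rm EA*}(\mathcal N)$ be the closure of the set of pairs $(R,R')\in\mathbb R_+^2$ attained by code sequences with $\limsup P_e\le\delta$ and $\limsup P^*_e\le\delta^*$. The capacity region is $\mathcal C_{\rm EA*}=\mathcal C^{0,0}_{\rm EA*}$. Our results also hold for maximal error, since we prove converses for average error and use codes with small maximal error.

## III. Results

As in [2, 3], define
$$\mathcal R_{\rm EA*}(\mathcal N)=\bigcup\big\{(R,R')\in\mathbb R_+^2:\ R\le I(X;B),\ \ R'\le I(G_2;B|X)\big\}.$$
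The union is over distributions $p_X$, states $\varphi_{G_1G_2}$, and channels $\mathcal F^{(x)}_{G_1\to A}$, and the channel input given $X=x$ is $\mathcal F^{(x)}(\varphi)$. By [2, Thm. 5],
$$\mathcal C_{\rm EA*}(\mathcal N)=\overline{\bigcup_{n\ge1}\tfrac1n\mathcal R_{\rm EA*}(\mathcal N^{\otimes n})}.\tag{2}$$
For $\mu\ge0$, let
$$S_\mu(\mathcal N)=\max_{\mathcal R_{\rm EA*}(\mathcal N)}\big[(1+\mu)R+R'\big],\qquad S_\mu^\infty(\mathcal N)=\sup_n\tfrac1nS_\mu(\mathcal N^{\otimes n}).$$

### A. Capacity Theorem

**Theorem 1.** If $\mathcal N$ is measurement dominated, then
$$\mathcal C_{\rm EA*}(\mathcal N)=\mathcal R_{\rm EA*}(\mathcal N).$$
Moreover, for every channel $\mathcal N'$,
$$\mathcal C_{\rm EA*}(\mathcal N\otimes\mathcal N')=\mathcal R_{\rm EA*}(\mathcal N)+\mathcal C_{\rm EA*}(\mathcal N').$$

The main theorem of [3] is the first assertion for entanglement-breaking $\mathcal N$.

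**Theorem 2.** If $\mathcal N^c$ is measurement dominated, in particular if $\mathcal N$ is a Hadamard channel, then
$$\max_{\mathcal C_{\rm EA*}(\mathcal N)}\big[(1+\mu)R+R'\big]=S_\mu(\mathcal N)\qquad\text{for }0\le\mu\le1 .$$
If in addition $\chi(\mathcal N)=\log d$, as for generalized dephasing channels, then $\mathcal C_{\rm EA*}(\mathcal N)=\mathcal R_{\rm EA*}(\mathcal N)$.

*Remark 1.* If the assistance arrives with probability $q$, the mean throughput of a code is $R+qR'$. Theorem 2 gives its optimal value for every $q\ge1/2$.

Both theorems are proved in Section IV A.

### B. Equivalent Characterization

**Lemma 3.** For every channel $\mathcal N$:

(a) $\mathcal R_{\rm EA*}(\mathcal N)$ is the union of the rectangles $R\le I(X;B)$, $R'\le I(G;B|X)$ over all states $\sum_xp_X(x)|x\rangle\langle x|\otimes\omega^x_{AG}$. It suffices to take pure states $\omega^x_{AG}$, with $\dim G=d$ and $|\mathcal X|\le d^2+1$.

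(b) A pair in $\mathbb R_+^2$ lies in $\mathcal R_{\rm EA*}(\mathcal N)$ if and only if $(1+\mu)R+R'\le S_\mu(\mathcal N)$ for all $\mu\ge0$. The same holds for $\mathcal C_{\rm EA*}$ with $S^\infty_\mu$. A Minkowski sum of two such regions is described in the same way by the sum of their bounds.

The proof is in Appendix A. Part (a) allows $G$ to be correlated with $X$, and it gives
$$S_\mu(\mathcal N)=\max\big[(1+\mu)H(B)-\mu H(B|X)-H(B|GX)\big].\tag{3}$$

### C. A Criterion for Domination

Definition 1 involves references of unbounded dimension. The following sufficient condition involves only the channel.

**Theorem 4.** Suppose that for every state $\rho_A$ and every operator $Z$ on $B$,
$$\|\mathcal N^\dagger(Z)_\perp\|_2^2\le\tfrac1{10}\|Z\|^2_{\mathcal N(\rho_A)}.\tag{4}$$
Then $\mathcal N$ is measurement dominated.

The proof is in Section IV B.

### D. Non-Vanishing Errors

**Theorem 5.** Let $\mathcal N$ be any finite-dimensional channel, and let $(R,R')\in\mathbb R_+^2\setminus\mathcal C_{\rm EA*}(\mathcal N)$. There is $c>0$ such that, for all large $n$, every $(2^{nR},2^{nR'},n)$ code satisfies
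$$P_e+P_e^*\ge1-2^{-cn}.\tag{5}$$
Furthermore, for $\delta,\delta^*\in[0,1)$,
$$\mathcal C^{\delta,\delta^*}_{\rm EA*}(\mathcal N)=\begin{cases}\mathcal C_{\rm EA*}(\mathcal N),&\delta+\delta^*<1,\\[2pt] \{(R,R')\in\mathbb R_+^2:R\le C(\mathcal N),\ R+R'\le C_{\rm EA}(\mathcal N)\},&\delta+\delta^*\ge1.\end{cases}\tag{6}$$

The proof is in Section IV C. For a measurement-dominated channel, Theorem 1 makes both lines of (6) single-letter, with $C(\mathcal N)=\chi(\mathcal N)$.

## IV. Analysis

### A. Capacity Proof

Let $\mathcal N'$ have input $A'$, output $B'$, and environment $E'$. We claim that for every pure state on $AA'G$ there is a POVM on $A$, with outcome $Y$, such that
$$\mu H(BB')+H(BB'|G)\ \ge\ \big[\mu H(B)+H(B|A'G)\big]+\big[\mu H(B'|Y)+H(B'|GY)\big].\tag{7}$$
The claim holds for all $\mu\geq0$ if $\mathcal N$ is dominated, and for $\mu\in[0,1]$ if $\mathcal N^c$ is dominated. Each entropy is evaluated after applying the maps that produce its systems.

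*Case 1: $\mathcal N$ is dominated.* Apply (1) with $Q=B'$. Then
$$H(BB')=H(B)+H(B'|B)\ge H(B)+H(B'|Y).$$
For the assisted term, we expand in the opposite order and use data processing:
$$H(BB'|G)=H(B|B'G)+H(B'|G)\ge H(B|A'G)+H(B'|GY).$$
This gives (7). The second step holds for any measurement, which is why no conditional version of (1) is needed.

*Case 2: $\mathcal N^c$ is dominated and $\mu\le1$.* Choose $Y$ with $I(E;E')\le I(Y;E')$. Refining the POVM preserves this inequality, so we take its elements to have rank one. The state of $A'G$ is then pure given $Y$. Purity gives
$$H(BB'|G)=H(EE')-H(AA'),\qquad H(B|A'G)=H(E)-H(A),$$
$$H(B'|GY)=H(E'|Y)-H(A'|Y).$$
Put $\mathsf d(W)=I(A;W)-I(Y;W)$. The left side of (7) minus the right side equals
$$\mu\big[I(Y;B')-I(B;B')\big]+\big[I(Y;E')-I(E;E')\big]+\mathsf d(A').$$
Since $I(B;B')\le I(A;B')$, this is at least $\mathsf d(A')-\mu\,\mathsf d(B')$. Dilating the measurement to an isometry $A\to Y\tilde A$ shows that $\mathsf d(W)=I(\tilde A;W|Y)$. Hence $0\le\mathsf d(B')\le\mathsf d(A')$, and (7) follows.

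Now take an ensemble of pure states that attains (3) for $\mathcal N\otimes\mathcal N'$. Apply (7) for each $x$, average over $x$, and use $H(BB')\le H(B)+H(B')$ for the average state. We obtain
$$\begin{aligned}S_\mu(\mathcal N\otimes\mathcal N')\le{}&\big[(1+\mu)H(B)-\mu H(B|X)-H(B|A'GX)\big]\\&+\big[(1+\mu)H(B')-\mu H(B'|XY)-H(B'|GXY)\big].\end{aligned}$$
The first bracket is admissible in (3) for $\mathcal N$, with reference $A'G$. The second is admissible for $\mathcal N'$, with label $(X,Y)$. Product ensembles give the reverse inequality, so
$$S_\mu(\mathcal N\otimes\mathcal N')=S_\mu(\mathcal N)+S_\mu(\mathcal N').$$
By induction, $S^\infty_\mu(\mathcal N)=S_\mu(\mathcal N)$ and $S_\mu^\infty(\mathcal N\otimes\mathcal N')=S_\mu(\mathcal N)+S_\mu^\infty(\mathcal N')$. Together with (2) and Lemma 3(b), this proves Theorem 1 and the first part of Theorem 2.

For the second part, every ensemble for $n$ uses satisfies
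$$2I(X;B^n)+I(G;B^n|X)\le2I(X;A^n)+2H(A^n|X)\le2n\log d.$$
Thus $S^\infty_\mu\le(1+\mu)\log d$ for $\mu\ge1$. If $\chi(\mathcal N)=\log d$, one use attains this value. So $S^\infty_\mu=S_\mu$ for all $\mu$. ∎

### B. Proof of the Criterion

Let $\omega\geq0$ have eigenvalues $p_i$, and let $\Delta$ be Hermitian and supported on the support of $\omega$. The second derivative of $\operatorname{Tr}\omega\ln\omega$ in the direction $\Delta$ is
$$\begin{aligned}g_\omega(\Delta)&=\sum_{i,j}|\Delta_{ij}|^2\int_0^1\frac{dt}{(1-t)p_i+tp_j}\\&=\int_0^1\sup_Z\Big\{2\operatorname{Re}\operatorname{Tr}(Z^\dagger\Delta)-t\|Z\|^2_\omega-(1-t)\|Z^\dagger\|_\omega^2\Big\}dt .\end{aligned}\tag{8}$$
The sum runs over the support, and the second line follows by optimizing each entry $Z_{ij}$.

Fix $\rho=\rho_{AQ}$. Put $\sigma=\rho_A\otimes\rho_Q$, $\Delta=\rho-\sigma$, and $\omega_s=\sigma+s\Delta$. For a channel $\mathcal E_{A\to W}$, write $g_{\mathcal E}(s)=g_{\mathcal E(\omega_s)}(\mathcal E(\Delta))$. Taylor's formula for $s\mapsto D(\mathcal E(\omega_s)\|\mathcal E(\sigma))$ gives
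$$I(W;Q)\ln2=\int_0^1(1-s)\,g_{\mathcal E}(s)\,ds.\tag{9}$$

**Lemma 6.** Let $\mathcal M_{A\to Y}$ be a channel, let $s,s'\in[0,1)$, and let $a>0$. Suppose that $Z\mapsto F_Z$ is a linear, adjoint-preserving map from operators on $BQ$ to operators on $YQ$, such that for all $Z$,
$$\operatorname{Tr}[F_Z\mathcal M(\Delta)]=\operatorname{Tr}[Z\mathcal N(\Delta)],\qquad\|F_Z\|^2_{\mathcal M(\omega_s)}\le a\|Z\|^2_{\mathcal N(\omega_{s'})}.$$
Then $g_{\mathcal M}(s)\ge g_{\mathcal N}(s')/a$.

*Proof.* Insert $F_Z/a$ in the supremum (8) for $g_{\mathcal M}(s)$. Apply the norm bound to both $Z$ and $Z^\dagger$, and optimize over $Z$. ∎

**Lemma 7.** There are a measurement channel $\mathcal M_{A\to Y}$ and a linear, adjoint-preserving map $L\mapsto\hat L$, from operators on $AQ$ to operators on $YQ$, such that $\mathcal M^\dagger(\hat L)=L$ and
$$\mathcal M^\dagger(\hat L^\dagger\hat L)\le L^\dagger L+\frac{2(d+1)}{d+2}\,\mathbb 1\otimes\operatorname{Tr}_A(L_\perp^\dagger L_\perp).\tag{10}$$

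The proof is in Appendix B.

*Proof of Theorem 4.* We compare the measurement of Lemma 7 at parameter $s$ with the channel at parameter $2s$.

For an operator $Z$ on $BQ$, put $L=\mathcal N^\dagger(Z)$ and
$$\bar Z=\operatorname{Tr}_A(\rho_AL)=\operatorname{Tr}_B(\mathcal N(\rho_A)Z).$$
Then $\bar Z$ is the orthogonal projection of $L$ onto the operators on $Q$ with respect to $\|\cdot\|_\sigma$. It is also the projection of $Z$ with respect to $\|\cdot\|_{\mathcal N(\sigma)}$. Define
$$v_1=\|Z-\bar Z\|^2_{\mathcal N(\sigma)},\qquad v_2=\|\bar Z\|^2_{\rho_Q},\qquad u=\|Z\|^2_{\mathcal N(\rho)},$$
so that $v_1+v_2=\|Z\|^2_{\mathcal N(\sigma)}$.

Apply (4) to the blocks $\langle i|(Z-\bar Z)|j\rangle$ in an eigenbasis of $\rho_Q$, and sum with the $j$th eigenvalue as weight. Subtracting $\bar Z$ does not change $L_\perp$, so
$$\|L-\bar Z\|_\sigma^2\le\|L_\perp\|_\sigma^2\le\operatorname{Tr}\big[(\mathbb 1\otimes\rho_Q)L_\perp^\dagger L_\perp\big]\le v_1/10.\tag{11}$$

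Let $L'=L-\frac12\mathbb 1\otimes\bar Z$ and $F_Z=\widehat{L'}$. The trace condition of Lemma 6 holds because $\operatorname{Tr}_A\Delta=0$. By orthogonality and (11),
$$\|L'\|_\sigma^2\le v_1/10+v_2/4.$$
The Kadison–Schwarz inequality gives $\|L\|_\rho^2\le u$. Hence, for $0<s<1/2$, the triangle and Cauchy–Schwarz inequalities give
$$s\|L'\|_\rho^2\le s\big(\sqrt u+\tfrac12\sqrt{v_2}\big)^2\le\frac{s(1-s)}{1-2s}\,u+\frac{1-s}4\,v_2.$$
The $Q$-marginal of $\omega_s$ is $\rho_Q$. Therefore (10) and (11) yield
$$\begin{aligned}\|F_Z\|^2_{\mathcal M(\omega_s)}&\le(1-s)\|L'\|_\sigma^2+s\|L'\|_\rho^2+\frac{v_1}5\\&\le\frac{3-s}{10}\,v_1+\frac{1-s}2\,v_2+\frac{s(1-s)}{1-2s}\,u\\&\le\frac{1-s}{2(1-2s)}\,\|Z\|^2_{\mathcal N(\omega_{2s})},\end{aligned}$$
where the last step uses $(3-s)/10\le(1-s)/2$. Lemma 6 now gives
$$(1-s)\,g_{\mathcal M}(s)\ge2(1-2s)\,g_{\mathcal N}(2s).$$
Integrating over $0<s<1/2$ and using (9), we conclude that $I(Y;Q)\ge I(B;Q)$. ∎

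### C. Strong Converse Proof

By Lemma 3(b), there is $\mu\geq0$ with $(1+\mu)R+R'>S_\mu^\infty$. We show that a code violating (5) yields an input that is too informative for this bound.

**Step 1: A bound on every input.** Let $\sigma$ now denote the average output of an ensemble attaining $S_\mu(\mathcal N^{\otimes n})$. Let $\phi$ be any pure state on $B^nE^nG$ in the range of $V^{\otimes n}$. Add the corresponding input to the ensemble with probability $t$, and put $\sigma_t=(1-t)\sigma+t\phi_{B^n}$. The new objective is at least
$$(1-t)S_\mu(\mathcal N^{\otimes n})+t\big[(1+\mu)D(\phi_{B^n}\|\sigma_t)+I(G;B^n)_\phi\big].$$
By optimality, the bracket is at most $S_\mu(\mathcal N^{\otimes n})$. Let $t\to0$ and use lower semicontinuity. This gives
$$-(1+\mu)\operatorname{Tr}(\phi_{B^n}\log\sigma)-\mu H(B^n)_\phi-H(E^n)_\phi+H(G)_\phi\le nS_\mu^\infty.\tag{12}$$

**Step 2: Approximating the range.** Let $\Pi=(VV^\dagger)^{\otimes n}$. We use [17, Lemma 3]: there is a universal $c_0>0$ such that, for integers $3\le w\le n$, some operator $\tilde\Pi$ is a sum of terms acting on at most $w$ pairs $B_iE_i$ and satisfies $\|\tilde\Pi-\Pi\|\le2^{-c_0w^2/n}$.

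Fix $\theta\in(0,1/2)$ and take $w=\lfloor\theta n\rfloor$. With $b=\dim B$ and $h_2$ the binary entropy, put
$$\gamma=h_2(\theta)+2\theta\log b,\qquad\kappa=\min\{c_0\theta^2/4,\gamma,1\}.$$
For large $n$, expanding in Weyl operators on $B^n$ gives
$$\tilde\Pi=\sum_{a=1}^KW_a\otimes O_a,\qquad K\le2^{\gamma n},\qquad\|O_a\|\le2,\qquad\|\tilde\Pi-\Pi\|\le2^{-\kappa n}.$$
Here the unitaries $W_a$ are the Weyl strings of weight at most $w$, and $O_a=b^{-n}\operatorname{Tr}_{B^n}(W_a^\dagger\tilde\Pi)$. Define the state
$$\tau=\frac1{2K}\sum_aW_a^\dagger\sigma W_a+\frac{\mathbb 1}{2b^n}.$$

**Step 3: One input and two tests.** Put $\xi=2^{-\kappa n/4}$. Suppose that a code has $P_e+P_e^*\le1-4\xi$.

For each $(m,m')$, let $p^*$ and $p$ be the success probabilities of the two decoders, and let
$$q^*=\operatorname{Tr}(\tau D_m^*),\qquad q=\operatorname{Tr}[(\tau\otimes\Psi_{T_B})D_{m,m'}].$$
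The averages of $q^*$ and $q$ are at most $2^{-nR}$ and $2^{-n(R+R')}$. So some message pair satisfies
$$p^*+p-\xi\big(2^{nR}q^*+2^{n(R+R')}q\big)\ge1+2\xi.$$
Purify its encoded state on $A^nT_B$ to $\psi_{A^nG}$, where $G$ includes $T_B$. Restrict $G$ to the support of $\psi_G$, which has dimension at most $d^n$, and compress the test to this support. With $\Omega=V^{\otimes n}\psi$, we obtain tests $0\le D_1,D_2\le\mathbb 1$, on $B^n$ and on $B^nG$ respectively, such that
$$\langle\Omega|D_1+D_2|\Omega\rangle\ge1+2\xi,\qquad\operatorname{Tr}(\tau D_1)\le\frac{2^{-nR}}\xi,\qquad\operatorname{Tr}[(\tau\otimes\psi_G)D_2]\le\frac{2^{-n(R+R')}}\xi.\tag{13}$$

**Step 4: From tests to commuting projectors.** Let $P_j$ be the spectral projector of $\tau$ for $(2^{-j-1},2^{-j}]$, where $0\le j\le n\log b+1$. Define $\Gamma_l$ in the same way for $\psi_G$, for $0\le l\le\lceil n\log(2d)\rceil$. The remaining projector $\Gamma_\infty$ satisfies $\operatorname{Tr}(\psi_G\Gamma_\infty)\le2^{-n}$. Let $N=O(n^2)$ be the number of pairs $(j,l)$, including $l=\infty$.

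Let $D_1'$ be the pinching of $D_1$ by $\{P_j\}$, and $D_2'$ the pinching of $D_2$ by $\{P_j\otimes\Gamma_l\}$. Then $D_i\le ND_i'$. Let $\Pi_i$ project onto the eigenvalues of $D'_i$ that are at least $\xi^2/(36N)$. It commutes with the projectors of its pinching, and $\|D_i^{1/2}(\mathbb 1-\Pi_i)\|\le\xi/6$. Consequently,
$$\langle\Omega|D_i|\Omega\rangle\le\big(\|\Pi_i\Omega\|+\xi/6\big)^2\le\langle\Omega|\Pi_i|\Omega\rangle+\xi/2,$$
and $x:=\langle\Omega|\Pi_1+\Pi_2|\Omega\rangle\ge1+\xi$. Since $\Pi_1\Pi_2+\Pi_2\Pi_1=(\Pi_1+\Pi_2)^2-(\Pi_1+\Pi_2)$,
$$2\operatorname{Re}\langle\Omega|\Pi_1\Pi_2|\Omega\rangle\ge x^2-x\ge\xi.$$
Insert $\sum_{j,l}P_j\Gamma_l=\mathbb 1$ on the left of $\Pi_1\Pi_2$. The terms with $l=\infty$ together contribute at most $2^{-n/2}\le\xi/4$ to the inner product. So for some $j$ and some finite $l$, the vector
$$\Omega'=P_j\Gamma_l\Pi_1\Pi_2\,\Omega=\Pi_1(P_j\Gamma_l\Pi_2)\,\Omega$$
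satisfies $|\langle\Omega|\Omega'\rangle|\ge\xi/(4N)$.

Let $r_1=\operatorname{rank}(P_j\Pi_1)$ and $r_2=\operatorname{rank}(P_j\Gamma_l\Pi_2)$. We have $\Pi_i\le36N\xi^{-2}D_i'$, $P_j\le2^{j+1}\tau$, and $\Gamma_l\le2^{l+1}\psi_G$. Thus (13) gives
$$\begin{aligned}\log r_1&\le j-nR+\tfrac34\kappa n+O(\log n),\\ \log r_2&\le j+l-n(R+R')+\tfrac34\kappa n+O(\log n).\end{aligned}\tag{14}$$

The operator $\Pi_1$ acts within $B^nG$, so the Schmidt rank of $\Omega'$ across $B^nG:E^n$ is at most $r_2$. Let $\Pi_E$ be the support projector of $\Omega'_{E^n}$, and put
$$\Lambda=(P_j\Pi_1)\otimes\Pi_E\otimes\Gamma_l.$$
Since $\Lambda\Omega'=\Omega'$ and $\|\Omega'\|\le1$, we obtain $\|\Lambda\Omega\|^2\ge\nu:=\xi^2/(16N^2)$.

**Step 5: A new input.** Since $\Pi\Omega=\Omega$, we have $\|\Pi\Lambda\Omega\|\ge\langle\Omega|\Lambda|\Omega\rangle\ge\nu$. Define
$$\phi=\frac{\Pi\Lambda\Omega}{\|\Pi\Lambda\Omega\|},\qquad\tilde\phi=\frac{\tilde\Pi\Lambda\Omega}{\|\Pi\Lambda\Omega\|}.$$
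Then $\|\phi-\tilde\phi\|\le\beta:=2^{-\kappa n}/\nu$, which is exponentially small. The state $\phi$ is admissible in (12). We bound its four terms.

A contraction on $B^nE^n$ can only decrease the marginal on $G$. Hence $\phi_G\le\nu^{-2}\Gamma_l\psi_G\Gamma_l\le\nu^{-2}2^{-l}\mathbb 1$, and
$$H(G)_\phi\ge l-\kappa n-O(\log n).\tag{15}$$

The marginals of $\tilde\phi$ on $B^n$ and $E^n$ have ranks at most $Kr_1$ and $Kr_2$. The state $\phi$ has weight at most $\beta^2$ outside each of these supports. Pinching by a support and its complement gives
$$H(B^n)_\phi\le\log(Kr_1)+O(1),\qquad H(E^n)_\phi\le\log(Kr_2)+O(1).\tag{16}$$

Finally, $\sum_aW_a^\dagger\sigma W_a\le2K\tau$, and $\Lambda\Omega$ lies in the range of $P_j$. By Cauchy–Schwarz,
$$\|\sigma^{1/2}\tilde\phi\|^2\le\frac{4K}{\nu^2}\sum_a\|\sigma^{1/2}W_a\Lambda\Omega\|^2\le\frac{8K^2\,2^{-j}}{\nu^2}.$$
Put $t=8K^22^{-j+2\kappa n}$. By Markov's inequality, the component of $\tilde\phi$ in the spectral subspace $\{\sigma>t\}$ has norm at most $\beta$. That of $\phi$ therefore has norm at most $2\beta$. Since $-\log\sigma\ge0$ and $j=O(n)$,
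$$-\operatorname{Tr}(\phi_{B^n}\log\sigma)\ge(1-4\beta^2)\max\{0,-\log t\}\ge j-2\log K-2\kappa n-O(1).\tag{17}$$

Substitute (14)–(17) into (12). The indices $j$ and $l$ cancel. Using $\log K\le\gamma n$ and $\kappa\le\gamma$, we find
$$S^\infty_\mu\ge(1+\mu)R+R'-7(1+\mu)\gamma-O\!\left(\frac{\log n}n\right),$$
with constants independent of the code. For sufficiently small $\theta$ and large $n$, this contradicts the choice of $\mu$. Hence $P_e+P_e^*>1-4\cdot2^{-\kappa n/4}$. This proves (5) and the first line of (6).

**Step 6: The case $\delta+\delta^*\ge1$.** Let $R<C(\mathcal N)$ and $R+R'<C_{\rm EA}(\mathcal N)$. With probability $\delta$, Alice sends $m$ by a reliable unassisted code. Otherwise she sends $(m,m')$ by a reliable entanglement-assisted code. Bob uses the corresponding two decoders. Their errors are at most $1-\delta+o(1)\le\delta^*+o(1)$ and $\delta+o(1)$, respectively. (If $C(\mathcal N)=0$, the channel is constant and both capacities vanish.)

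Conversely, any code gives an unassisted code of rate $R$ with error $P_e^*$, and an assisted code of rate $R+R'$ with error $P_e$. For every finite-dimensional channel, the error tends to one at rates above $C(\mathcal N)$ without assistance [17, 21], and above $C_{\rm EA}(\mathcal N)$ with assistance [22]. Since $\delta,\delta^*<1$, the second line of (6) follows. ∎

## V. Examples

### A. Depolarizing Channels

Let $\mathcal N(\rho)=(1-\varepsilon)\rho+\varepsilon\mathbb 1/d$, with $d\ge2$ and $\varepsilon\in[0,1]$. This channel is entanglement breaking exactly when $1-\varepsilon\le1/(d+1)$.

**Proposition 8.** The depolarizing channel is measurement dominated if
$$(1-\varepsilon)^2\le\frac{d+2}{2d(d+1)}\,\varepsilon.\tag{18}$$
It is not dominated if $(1-\varepsilon)^2>1/(d+1)$.

Condition (18) strictly extends the entanglement-breaking range in every dimension. For large $d$ it allows $1-\varepsilon$ up to $(1+o(1))/\sqrt{2d}$, within a factor $\sqrt2+o(1)$ of the limit for domination.

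*Proof.* Put $\lambda=1-\varepsilon$ and $L=\mathcal N^\dagger(Z)=\mathbb 1\otimes Z_0+\lambda Z_\perp$. Expanding gives
$$\mathcal N^\dagger(Z^\dagger Z)-L^\dagger L=\lambda\varepsilon\,Z_\perp^\dagger Z_\perp+\frac\varepsilon d\,\mathbb 1\otimes\operatorname{Tr}_A(Z_\perp^\dagger Z_\perp).$$
As $L_\perp=\lambda Z_\perp$, conditions (10) and (18) imply $\mathcal M^\dagger(\hat L^\dagger\hat L)\le\mathcal N^\dagger(Z^\dagger Z)$. Apply Lemma 6 with $F_Z=\hat L$, $a=1$, and $s'=s$. Then (9) gives (1).

For the second assertion, let $\{E_a\}$ be an orthonormal basis of traceless Hermitian matrices. Let $Q$ be a uniform classical label for the states $\mathbb 1/d\pm tE_a$. As $t\to0$, in nats,
$$I(B;Q)=\tfrac12d\lambda^2t^2+O(t^3).$$
A nonzero POVM element $M_y$ has conditional probabilities $p_y(1\pm tx_{ya})$, where $p_y=\operatorname{Tr}M_y/d$ and $x_{ya}=\operatorname{Tr}(M_yE_a)/p_y$. Since $\operatorname{Tr}M_y^2\le(\operatorname{Tr}M_y)^2$, we have $\sum_ax_{ya}^2\le d(d-1)$. Therefore, uniformly over POVMs,
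$$I(Y;Q)\le\frac{dt^2}{2(d+1)}+O(t^4).$$
So (1) fails for small $t$ when $\lambda^2>1/(d+1)$. ∎

For a qubit, Theorem 1 gives the following for all $\varepsilon\ge(7-\sqrt{13})/6$:
$$\mathcal C_{\rm EA*}(\mathcal N)=\operatorname{conv}\bigcup_{0\le\alpha\le\frac12}\left\{(R,R')\in\mathbb R_+^2:\begin{array}{l}R\le1-h_2(\alpha*\frac\varepsilon2)\\[2pt] R'\le h_2(\alpha)+h_2(\alpha*\frac\varepsilon2)-H\big(\frac{\alpha\varepsilon}2,\frac{(1-\alpha)\varepsilon}2,\zeta_+,\zeta_-\big)\end{array}\right\}.$$
Here $\alpha*\beta=\alpha(1-\beta)+(1-\alpha)\beta$, and $\zeta_\pm$ are the roots of
$$\zeta^2-\big(1-\tfrac\varepsilon2\big)\zeta+\alpha(1-\alpha)\varepsilon\big(1-\tfrac{3\varepsilon}4\big)=0.$$
Indeed, by unitary covariance the entropies of a pure signal $\omega^x_{AG}$ depend only on its Schmidt coefficient $\alpha_x$, and the four listed numbers are the eigenvalues of its output. The bound $H(B)\le1$ gives the outer bound. Uniform Pauli conjugates of one signal attain each rectangle. These are the rectangles found in [2, 3]. We keep the convex hull because $\alpha_x$ may depend on $x$.

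### B. Random Unitary Channels

Let $\mathcal N(\rho)=\frac1k\sum_{j=1}^kU_j\rho U_j^\dagger$, where the $U_j$ are independent Haar unitaries on $\mathbb C^d$.

**Proposition 9.** For each $p<1$ there is $c_p$ such that, for all large $d$ and all $k\ge c_pd$, the channel is measurement dominated with probability at least $p$. For $k\le(d-1)^2$, it is almost surely not entanglement breaking. For $k<d$, it is never dominated.

*Proof.* We use two known estimates, with universal constants $c_1,c_2$.

- Aubrun [23]: if $k\ge c_1d$, then with probability tending to one as $d\to\infty$, every state satisfies $\|\mathcal N(\rho)-\mathbb 1/d\|\le1/(2d)$.
- Pisier [24, Appendix]: for all $d$ and $k$, the Hilbert–Schmidt operator norm $\lambda$ of $\mathcal N$ on traceless matrices satisfies $\mathbb E\lambda\le c_2/\sqrt k$.

By Markov's inequality, $\lambda^2\le1/(20d)$ except with probability $c_2\sqrt{20d/k}$. On both events,
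$$\|\mathcal N^\dagger(Z)_\perp\|_2^2\le\frac{\|Z\|_2^2}{20d}\le\frac1{10}\|Z\|^2_{\mathcal N(\rho)},$$
so Theorem 4 applies.

If $\mathcal N$ is entanglement breaking, the span of the $U_j$ contains a rank-one matrix. The $k$-tuples of complex matrices having a nontrivial linear combination of rank at most one form an algebraic set of dimension at most $(k-1)+(k-1)d^2+(2d-1)$. This is less than $kd^2$ when $k\le(d-1)^2$. The unitary group is connected and Zariski dense in the space of matrices, so this set has Haar measure zero.

Finally, if $k<d$, a maximally entangled input gives $I(B;Q)\ge2\log d-\log k>\log d\ge I(Y;Q)$. ∎

## VI. Summary and Discussion

The single-letter formula of [3] holds whenever a measurement dominates the channel in mutual information, even if no measurement can simulate the channel. For depolarizing and random unitary channels, we located the threshold for domination up to a constant factor. For every finite-dimensional channel, the tradeoff between the guaranteed and excess rates persists until the two error probabilities sum to one. From that point on, only the two individual capacity constraints remain.

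Domination is sufficient but not necessary for a single-letter formula, as the dephasing channels in Theorem 2 show. We have not determined the region of the qubit depolarizing channel for $0<\varepsilon<(7-\sqrt{13})/6$. For general Hadamard channels, the supporting lines with $\mu>1$ also remain open.

## Appendix A: Convexity Properties

*Proof of Lemma 3.* (a) Every state in the definition of $\mathcal R_{\rm EA*}$ has the stated form, with $G=G_2$. Conversely, given $\{\omega^x_{AG}\}$, take
$$\varphi=\bigotimes_x\omega^x_{A_xG_x},\qquad G_1=(A_x)_x,\qquad G_2=(G_x)_x,$$
and let $\mathcal F^{(x)}$ output $A_x$. Both informations are unchanged.

Purifying each $\omega^x$ can only increase $I(G;B|X)$. After purification, the two informations are determined by the averages of $d^2+1$ continuous real functions of $\omega_A^x$: its $d^2-1$ coordinates, its output entropy, and its input–output mutual information. The Fenchel–Eggleston theorem gives the cardinality bound, as in [2].

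(b) By (a), $\mathcal R_{\rm EA*}$ is compact. It is closed under decreasing either rate. It is convex, since a time-sharing variable can be included in $X$. If it contains $(R,R')$, it contains $(0,R+R')$, since $X$ can be moved into $G$. These four properties pass to Minkowski sums. They also pass to (2), because product ensembles show that the $n$th set in the union is contained in the $nm$th.

Let $\mathcal K$ have these properties, and let $z\in\mathbb R_+^2\setminus\mathcal K$. Some functional $a_1R+a_2R'$ with $a_1,a_2\ge0$ strictly separates $z$ from $\mathcal K$. By compactness we may take $a_2>0$, and then $a_2=1$. If $a_1\geq1$, put $\mu=a_1-1$. If $a_1<1$, the fourth property gives $\max_{\mathcal K}(a_1R+R')=\max_{\mathcal K}(R+R')$, so $\mu=0$ also separates. Finally, support functions add under Minkowski sums. ∎

## Appendix B: Lifting an Observable to a Measurement

*Proof of Lemma 7.* By Carathéodory's theorem, there are finitely many unit vectors $\psi_y$ and probabilities $w_y$ that reproduce the Haar average of $|\psi\rangle\langle\psi|^{\otimes3}$. Let $\mathcal M$ measure the POVM $M_y=d\,w_y|\psi_y\rangle\langle\psi_y|$, and define
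$$\hat L=\sum_y|y\rangle\langle y|\otimes\big(L_0+(d+1)\langle\psi_y|L_\perp|\psi_y\rangle\big).$$
Write $L_\perp=\sum_aE_a\otimes L_a$ in an orthonormal basis of traceless Hermitian matrices, and put $e_{ya}=\langle\psi_y|E_a|\psi_y\rangle$. The second and third Haar moments give
$$\sum_yM_ye_{ya}=\frac{E_a}{d+1},\qquad\sum_yM_ye_{ya}e_{yb}=\frac{\delta_{ab}\mathbb 1+E_aE_b+E_bE_a}{(d+1)(d+2)}.$$
The first identity yields $\mathcal M^\dagger(\hat L)=L$. With $J=\operatorname{Tr}_A(L_\perp^\dagger L_\perp)=\sum_aL_a^\dagger L_a$, the two identities yield
$$\mathcal M^\dagger(\hat L^\dagger\hat L)=L^\dagger L-L_\perp^\dagger L_\perp+\frac{d+1}{d+2}\Big(\mathbb 1\otimes J+L_\perp^\dagger L_\perp+\sum_{a,b}E_bE_a\otimes L_a^\dagger L_b\Big).$$
The last sum is the partial transpose on $A$ of the positive operator $P=(L_\perp^{T_A})^\dagger L_\perp^{T_A}$, and $\operatorname{Tr}_AP=J$. The map $O\mapsto(\operatorname{Tr}O)\mathbb 1-O^T$ is completely positive, with Kraus operators $|i\rangle\langle j|-|j\rangle\langle i|$ for $i<j$. Hence the sum is at most $\mathbb 1\otimes J$. The total coefficient of $L_\perp^\dagger L_\perp$ is negative, so (10) follows. ∎
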